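# Two-term conjugate gradient methods with nonnegative parameters cannot attain the optimal rate for smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many nonlinear conjugate gradient methods use directions of the form $d_k=-\theta_kg_k+\beta_kd_{k-1}$. We prove that no choice of nonnegative $\theta_k$, $\beta_k$ and stepsizes gives such a method the optimal dimension-free rate $O(1/k^2)$ on convex functions with $L$-Lipschitz gradient. For every $p>37/19$ and all large $N$, we construct one function, in high dimension, on which every such run that stays in the initial level set has error at least $LR^2/(2N^p)$ after $N$ iterations. Here $R$ bounds the initial distance to a minimizer. The parameters may depend on the function in any way, so line searches and restarts do not help. Without the level set restriction, we show that a bound $O(LR^2/k^{2-\varepsilon_0})$ valid at every iteration is impossible, for some absolute $\varepsilon_0>0$. Adding a multiple of the gradient difference to $d_k$ removes the obstruction.

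**Mathematical subject classification:** 90C30, 90C25, 65K05.

**Key words:** conjugate gradient method, two-term direction, line search, lower complexity bound.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a convex function whose gradient $g$ is Lipschitz continuous with constant $L$. We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

with optimal value $f^*$, from a point $x_0$ within distance $R$ of a minimizer. A *two-term method* generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\begin{cases}-\theta_0g_0,&\text{if } k=0,\\ -\theta_kg_k+\beta_kd_{k-1},&\text{if } k>0,\end{cases} \tag{1.2}$$

where $g_k=g(x_k)$. The classical conjugate gradient methods have $\theta_k=1$. They include the Hestenes-Stiefel (HS) [15], Fletcher-Reeves (FR) [9], Polak-Ribière-Polyak (PRP) and Dai-Yuan (DY) [5] methods. A *three-term method* uses instead

$$d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\qquad y_{k-1}=g_k-g_{k-1}. \tag{1.3}$$

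Zhang [23] derived descent versions of the HS method in both forms from the secant condition, and reported similar performance for them. Behind this and many related proposals lies the hope that a good formula and a good line search will carry the speed of the linear conjugate gradient method over to general functions. On convex quadratics that method has error $O(LR^2/k^2)$, which is the optimal order for (1.1) [20, 21]. We ask whether any method of the form (1.2) attains this order on all smooth convex functions.

The negative results known to us are of two kinds. The first kind concerns particular methods. Nemirovski and Yudin [20] and Das Gupta et al. [6] showed that the FR and PRP methods with exact line search can be as slow as steepest descent. Kuruzov et al. [18] treat the plane search form of the method. Karimi and Vavasis [16] recover the optimal order by switching to accelerated gradient steps.

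The second kind concerns parameters fixed in advance. Goujaud et al. [13] proved that the heavy-ball method with constant parameters is not accelerated on smooth strongly convex functions. Prescribed stepsizes can improve the rate of gradient descent [1], but not to the optimal order [19]. Such lower bounds choose the function after the parameters. They do not apply to a line search or to a formula for $\beta_k$, where the parameters are chosen after the function.

In this paper the function is chosen first, and it defeats all parameters satisfying

$$\alpha_k\ge0,\qquad\theta_k\ge0,\qquad\beta_k\ge0. \tag{1.4}$$

Theorem 4.1 gives the lower bound $LR^2/(2N^p)$, for any $p>37/19$ and large $N$, for all runs that stay in the initial level set. Theorem 4.2 excludes an $O(1/k^2)$ bound valid for all $k$, with no restriction on the function values. The dimension depends on $N$. Negative parameters are not covered, and we do not claim that $37/19$ is sharp.

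The proof views (1.2) as the motion of a particle under impulses. Collisions with a quadratic wall preserve area in the phase plane, and therefore a collision at a random time cannot lose speed on average. A fast method has few iterations per collision, and we show that it then gains speed. A chain of such collisions drives the iterates out of the level set.

Several ingredients are classical. The linearized motion is the equation of a Stieltjes string [11], and Lemma 2.1(i) is Borůvka's dispersion formula [3]. The gain in speed is a form of Fermi acceleration [8]. França et al. [10] observed that the heavy-ball method is conformally symplectic while Nesterov's method is not. Chains that pass an error to fresh coordinates appear in [19, 20].

In Section 2, we rewrite the iteration and define the test functions. In Section 3, we show that a fast run cannot be stable. Section 4 contains the main theorems, and Section 5 applies them to existing methods.

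## 2 New form of the iteration and test functions

A *schedule* is a list of numbers $(\alpha_k,\theta_k,\beta_k)$, $0\le k<N$. Every run of (1.2) produces a schedule. If $f$ is a sum of functions of disjoint blocks of variables, then each block evolves by (1.2) with this same schedule.

In this section and the next, all entries of the schedule are positive. Put $B_0=1$, $B_k=\beta_1\cdots\beta_k$, $t_0=0$ and $t_{k+1}=t_k+\alpha_kB_k$. Let $m$ be the measure with an atom of mass $\theta_k/B_k$ at each $t_k$, $k<N$. Let $x(t)$ be the polygonal path with $x(t_k)=x_k$, constant for $t<0$. Its velocity on $(t_k,t_{k+1})$ is $d_k/B_k$, so (1.2) becomes

$$x''=-g(x)\,m. \tag{2.1}$$

That is, the velocity jumps by $-g(x(t_k))\,m(\{t_k\})$ at $t_k$. Derivatives in $t$ are taken from the right. The equation is unchanged if time is shifted, or if times are multiplied and masses are divided by the same constant. We write

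$$M(t)=m((-\infty,t]),\qquad H(t)=\int_{-\infty}^tM(s)\,ds.$$

Thus $H(t)$ is the distance travelled on a linear function of slope $-1$.

For the function $\lambda v^2/2$, equation (2.1) reads

$$v''=-\lambda v\,m. \tag{2.2}$$

Let $q_T$ be the solution with $q_T(T)=0$ and $q_T'(T)=1$. Let $\Theta=\Theta(T,\lambda)\le\infty$ be its first zero after $T$. When $\Theta$ is finite, put $e=e(T,\lambda)=-q_T'(\Theta)>0$. A particle that enters a quadratic wall at time $T$ leaves it at time $\Theta$, with its speed multiplied by $e$.

**Lemma 2.1.** *Let $\lambda\in[1,2]$ and $\ell>0$.*

(i) *Where it is finite, $\Theta$ is an increasing $C^1$ function of $T$, and $\partial\Theta/\partial T=e^{-2}$.*

(ii) *If $\Theta(T,\lambda)>T+3\ell$, then $\Theta(T+\ell,\lambda)>T+3\ell$ and $q_{T+\ell}(T+2\ell)\ge\ell/4$.*

(iii) *If $\ell\,m((a,a+\ell])>3$ and $T\le a-\ell$, then $\Theta(T,\lambda)\le a+2\ell$.*

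**Proof.** Write two solutions with Wronskian $1$ as $\varrho\cos\vartheta$ and $\varrho\sin\vartheta$. Then $\vartheta'=\varrho^{-2}$ and

$$q_T(t)=\varrho(T)\varrho(t)\sin(\vartheta(t)-\vartheta(T)).$$

Hence $\vartheta(\Theta)=\vartheta(T)+\pi$ and $e=\varrho(T)/\varrho(\Theta)$. Differentiation gives (i), and monotonicity gives the first claim of (ii).

The function $q=q_T$ is positive and concave on $(T,\Theta)$. In (ii), both $q(T+\ell)$ and $q(T+2\ell)$ are therefore at least $q(s)/2$ for $s\in[T+\ell,T+2\ell]$. It follows that

$$q_{T+\ell}(T+2\ell)=q(T+\ell)\,q(T+2\ell)\int_{T+\ell}^{T+2\ell}q(s)^{-2}\,ds\ge\ell/4.$$

For (iii), suppose that $\Theta>a+2\ell$, and let $c=\min\{q(a),q(a+\ell)\}$. By concavity, the larger of these two values is at most $2c$, and

$$c\,m((a,a+\ell])\le q'(a)-q'(a+\ell)\le\frac{q(a)+q(a+\ell)}{\ell}\le\frac{3c}{\ell}.$$

This is a contradiction. ∎

The next lemma shows that a collision with few atoms cannot be nearly elastic for most $\lambda$.

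**Lemma 2.2.** *Fix $T$. Suppose that, for every $\lambda\in[1,2]$, $\Theta$ is finite and $(T,\Theta)$ contains at most $k_0$ atoms. Then $|\log e|\ge(32k_0)^{-2}$ on a set of $\lambda\in[1,2]$ of measure at least $1/2$.*

**Proof.** By Sturm's comparison theorem, $\Theta$ decreases in $\lambda$. So $[1,2]$ splits into at most $k_0$ intervals, on each of which the last atom $s$ before $\Theta$ is fixed. On such an interval $e=-P(\lambda)$, where $P(\lambda)=q_T'(s)$ is a polynomial with $P(0)=1$.

At any complex root of $P$, integration by parts gives

$$\int_T^s|q_T'|^2\,dt=\lambda\int_{(T,s]}|q_T|^2\,dm.$$

Hence all roots $\mu_j$ are real. Since $P(\lambda)<0$, one of them lies in $(0,\lambda)$, and so

$$\frac{d^2}{d\lambda^2}\log e=-\sum_j(\lambda-\mu_j)^{-2}\le-\frac14.$$

The set where $|\log e|\le c$ thus consists of at most two subintervals, each of length at most $8\sqrt c$. In total it has measure at most $16k_0\sqrt c$. Take $c=(32k_0)^{-2}$. ∎

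We now fix the parameters of the construction. Let $37/19<p_0<2$. The number $\varepsilon>0$ is sufficiently small in terms of $p_0$, and $N$ is sufficiently large in terms of $p_0$ and $\varepsilon$. Put

$$\kappa=N^{p_0},\qquad h=\Big(\frac{\kappa}{200N}\Big)^2,\qquad r=\frac\kappa h=40000\,\kappa^{2/p_0-1}. \tag{2.3}$$

Note that $0<2/p_0-1<1/37$. We write $A\lesssim B$ if $A\le\kappa^{C\varepsilon}B$ for an absolute constant $C$. This notation absorbs logarithms and constants that depend on $\varepsilon$. Put also

$$\nu=\kappa^{C_1\varepsilon}r^4,\qquad Q=\lceil20\nu\log\kappa\rceil,\qquad\delta=\kappa^{-\varepsilon}h/\nu^2, \tag{2.4}$$

where the absolute constant $C_1$ is fixed after Lemma 3.4.

Let $s_+=\max\{s,0\}$ and $\varphi(s)=\int_0^s\min\{1,t_+\}\,dt$. We use three random functions $f_\zeta$. In each of them, the uniform random variables are independent.

**Test function 2.1** (oscillator)**:** With $\eta=\kappa^{-5}$,

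$$f_\zeta(w,z)=\varphi(D-w-\eta\lambda z)+\tfrac12\lambda z^2.$$

The initial point is $(0,\eta)$, $D$ is uniform on $[-\kappa,\kappa]$, and $\lambda$ is uniform on $[0,1]$.

**Test function 2.2** (single wall)**:**

$$f_\zeta(w)=\varphi(D-w)+\tfrac12\lambda(w-D)_+^2.$$

The initial point is $0$, $D$ is uniform on $[0,\kappa]$, and $\lambda$ is uniform on $\{2^{-i}:0\le i\le2\log_2\kappa\}$.

**Test function 2.3** (chain)**:**

$$f_\zeta(w_0,\dots,w_Q)=\varphi(-w_0)+\sum_{i=1}^Q\Big[\frac{\lambda_i}4(w_{i-1}-w_i-b_i)_+^2+\frac14(w_{i-1}-b_i-7\delta)_+^2\Big].$$

The initial point is $(-D,0,\dots,0)$, $D$ is uniform on $[0,\kappa]$, and each $\lambda_i$ is uniform on $[1,2]$. The gaps are

$$b_i=20\delta+X_i-X_{i-1},\qquad X_0=h,\qquad X_i=(1+U_i/\nu)X_{i-1},$$

with $U_i$ uniform on $[0,1]$. We call the two terms in the bracket *spring $i$* and *stop $i$*.

Each of these functions is convex and piecewise quadratic, has a $6$-Lipschitz gradient, and has minimum value $0$. Its initial value and its initial distance to a minimizer are at most $\kappa+1$. We denote its path by $x^\zeta(t)$.

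**Lemma 2.3.** *There are a convex piecewise quadratic function $F$ of finitely many variables and an initial point $x_0$ with the following properties. The gradient of $F$ is $6$-Lipschitz, $\min F=0$, $F(x_0)\le4\kappa$, and $x_0$ is within distance $2\kappa$ of a minimizer. For each of the three test functions, every schedule, every $t\le t_N$ and every $A>0$,*

$$\mathbb P\{f_\zeta(x^\zeta(t))\ge A\}\le F(x(t))/A+\kappa^{-10}. \tag{2.5}$$

**Proof.** The iterates are semialgebraic functions of $\zeta$ and the schedule. Hence the events in (2.5) form a semialgebraic family, which has finite Vapnik-Chervonenkis dimension [7, Chapter 5]. For such a family, empirical frequencies converge uniformly to probabilities [22]. So there is a sample $\zeta_1,\dots,\zeta_S$ in which every one of these events has frequency within $\kappa^{-10}$ of its probability.

Form $S^{-1}\sum_jf_{\zeta_j}(\sqrt S\,x^{(j)})$ on disjoint blocks, with the initial points divided by $\sqrt S$. Block $j$ follows the path $x^{\zeta_j}(t)/\sqrt S$. Let $F$ be the direct sum of the three functions obtained in this way. Since all terms are nonnegative, (2.5) follows. ∎

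We also need three standard facts about a polynomial $P$ of degree at most $k$ with $|P|\le A$ on $[0,1]$, where $A\ge1$. The inequalities of Markov and Bernstein [4] state that

$$|P'|\le2k^2A\ \text{ on }[0,1],\qquad|P(-z)|\le A\exp(2k\sqrt z)\ \text{ for }z>0. \tag{2.6}$$

If also $|P|\le B$ on the complex disc $|\lambda|\le2$, where $B\ge1$, then

$$|P(-z)|\le AB^{2\sqrt z}\qquad\text{for }0<z\le1. \tag{2.7}$$

This is Hadamard's three circles theorem applied to $P(\frac12-\frac14(\xi+\xi^{-1}))$, since $-z$ corresponds to $\log\xi=2\operatorname{arsinh}\sqrt z$.

## 3 Stability properties

In this section we show that no positive schedule of length $N$ satisfies the following assumption.

**Assumption A.**

(i) There is $t_*\le t_N$ with $H(t_*)=\kappa$.

(ii) $F(x(t))\le\kappa^3$ for all $t\le t_*$.

(iii) $F(x(t))\le\kappa^{1+\varepsilon}$ whenever $\kappa/2\le H(t)\le\kappa$.

Let $v_T(t;\lambda)$ be the solution of (2.2) with $v_T(T)=1$ and $v_T'(T)=0$. For $t\ge T$ it is a polynomial in $\lambda$ of degree at most $N$. We call $T$ a *seed* in either of two cases: $T$ precedes all atoms; or $H(T)+4\le\kappa$ and every atom $t_k>T$ has $H(t_k)\ge H(T)+4$.

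**Lemma 3.1.** *Let Assumption A hold and let $T$ be a seed. Then $|v_T(t;\lambda)|\le\kappa^{11}$ for $T\le t\le t_*$ and $\lambda\in[0,1]$.*

**Proof.** We use Test function 2.1. Take $D\in[-2,-1]$ for a seed of the first kind, and $D\in[H(T)+2,H(T)+3]$ otherwise. This event has probability $1/(2\kappa)$.

At atoms up to time $T$ we have $\varphi'=1$, so $w=H$ and $z$ rests at $\eta$. At later atoms $w\ge D+1$, so $\varphi'=0$ as long as $|z|\le1/\eta$. Thus $z=\eta v_T$ up to the first atom at which $|v_T|>\kappa^{10}$.

Suppose that the claim fails at time $t$. By Markov's inequality in (2.6), $|v_T(t;\lambda)|>\kappa^{10}$ on a subinterval of $[0,1]$ of length $1/(4N^2)$. In particular, this holds on a set of $\lambda\ge\kappa^{-2}$ of measure at least $\kappa^{-2}$. For these $\lambda$ we get $f_\zeta\ge\kappa^8/2$ at an atom before $t_*$ or at $t_*$. At one of these at most $N+1$ times, this has probability at least $\kappa^{-4}$. That contradicts (2.5) and Assumption A(ii). ∎

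The next lemma finds a long interval on which $M$ is nearly constant and few iterations are made.

**Lemma 3.2.** *Let Assumption A hold. After shifting and rescaling time, we have $1\le M<2$ and $\kappa/2\le H\le\kappa$ on $[0,h)$, and $(0,h)$ contains at most $\sqrt h$ atoms.*

**Proof.** Let $s_{-1}$ precede all atoms, and let $H(s_0)=\kappa/2$. Let $s_{j+1}$ be the first time at which $M\ge2M(s_j)$, or $t_*$ if that comes earlier. Put $h_j=M(s_j)(s_{j+1}-s_j)$ for $j\ge0$. Then $\sum h_j\ge\kappa/4$.

Take $z=2/h$ and $v=v_{s_{-1}}(\cdot\,;-z)$. This function is nondecreasing and convex, and $v'(s_j)\ge z\,v(s_{j-1})M(s_j)/2$. Hence $v(s_{j+1})\ge(1+h_j/h)\,v(s_{j-1})$. Multiplying these inequalities and using Lemma 3.1 and (2.6), we get

$$\sum_j\log(1+h_j/h)\le2\log v(t_*)\le22\log\kappa+4N\sqrt{2/h}.$$

It follows from (2.3) that

$$\sum_{h_j<h}h_j\le44h\log\kappa+12N\sqrt h\le\kappa/8.$$

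From each remaining interval $[s_j,s_{j+1})$, cut $\lfloor h_j/h\rfloor$ disjoint pieces of length $h/M(s_j)$. There are at least $\kappa/(16h)$ pieces, so one of them contains at most $16Nh/\kappa\le\sqrt h$ atoms. Rescale so that its $M(s_j)$ equals $1$, and shift its left end to $0$. ∎

From now on we use this normalization and put $W=(0,h]$. Atoms at times $t\ge h$ do not affect the paths up to time $h$, so we discard them. Then $m(W)<1$.

**Lemma 3.3.** *Let Assumption A hold. Every interval $J=(a,a+\ell]\subset W$ with $\ell\ge\kappa^{0.9}$ satisfies $m(J)\gtrsim\ell^2/\kappa^2$.*

**Proof.** In Test function 2.2, let $\lambda$ be the largest admissible value with $\lambda\ell\,m(J)\le1/2$, and let $H(a)+1\le D\le H(a+\ell/4)$. This event has probability $\gtrsim\ell/\kappa$.

The path reaches $D$ at a time in $[a,a+\ell/4+1]$, with some speed $u\ge1$. During the rest of $J$ it loses speed at most $\lambda u\ell\,m(J)\le u/2$. Hence $w(a+\ell)-D\ge\ell/4$, and $f_\zeta\ge\lambda\ell^2/32$ at that time.

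By (2.5) and Assumption A(iii), $\lambda\lesssim\kappa^2/\ell^3$. In particular $\lambda<1$, so maximality gives $\lambda\ell\,m(J)>1/4$. The claim follows. ∎

We now show that many collisions are measurably inelastic. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 3.4.** *Let Assumption A hold. There are a set $\mathcal G\subset W\times[1,2]$ and a number $\gamma\le1/4$, with $|\mathcal G|\gtrsim h$ and $\gamma\gtrsim r^{-4}$, such that $\Theta\le h$ and $(1-1/e)^2\ge4\gamma$ for all $(T,\lambda)\in\mathcal G$.*

**Proof.** Divide $W$ into $j_0=2\lceil12/\varepsilon\rceil+1$ equal parts. If one part has less than $\kappa^{-\varepsilon}$ times the mass of the whole, pass to that part and repeat. After $\lceil1/\varepsilon\rceil$ rounds the mass would be below $1/\kappa$, contrary to Lemma 3.3. So we reach an interval $W'$, of length $h'\gtrsim h$ and mass $m'\gtrsim r^{-2}$, each of whose $j_0$ parts has mass at least $\kappa^{-\varepsilon}m'$.

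Since there are at most $\sqrt h$ atoms and $M\ge1$, the first part contains a seed $T_0$. Let $P(\lambda)$ be the value of $v_{T_0}$ at the right end of $W'$, and put $z=\kappa^{2\varepsilon}j_0/(m'h')\le1$. Across any two consecutive parts after the first, $v_{T_0}(\cdot\,;-z)$ grows by a factor at least $z\kappa^{-\varepsilon}m'h'/j_0=\kappa^\varepsilon$. Therefore

$$P(-z)\ge\kappa^{12}. \tag{3.1}$$

Call a dyadic subinterval $J$ of $W'$ *heavy* if $|J|\,m(J)>3$, and let $Z$ be the number of heavy intervals. The parent of a heavy interval is heavy. So the maximal intervals that are not heavy partition $W'$ into $Z+1$ pieces.

Let $\lambda$ be complex with $|\lambda|\le2$. On one such piece $(a,b]$, or on a subinterval of it, Gronwall's inequality gives

$$\max|v|\le\exp(6)\big(|v(a)|+(b-a)|v'(a)|\big)$$

for any solution of (2.2). Also $|v'(b)|\le|v'(a)|+2\max|v|$. Thus $|v|+|v'|$ grows by a factor at most $\kappa^2$ on each piece, and $|P|\le\kappa^{2Z+2}$ on the disc. Lemma 3.1, (2.7) and (3.1) now give $4(Z+1)\sqrt z\ge1$.

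Heavy intervals have length greater than $3$, so they have at most $\log_2\kappa$ different lengths. Hence there are $Z'\gtrsim\sqrt{m'h}\gtrsim\sqrt h/r$ heavy intervals of one length $\ell$. They are disjoint, so $3Z'/\ell\le m'$ and

$$Z'\ell\ge3Z'^2/m'\gtrsim h.$$

For each of these intervals $J=(a,a+\ell]$, put $J^*=(a-2\ell,a+2\ell]$. Every point lies in at most four of the $J^*$, and all but three of the $J^*$ lie in $W$. So at least $Z'/4$ of them lie in $W$ and contain at most $k_0=8\sqrt h/Z'\lesssim r$ atoms.

For such $J$ and $T\in(a-2\ell,a-\ell]$, Lemma 2.1(iii) gives $(T,\Theta]\subset J^*$ for all $\lambda\in[1,2]$. These times $T$ have total measure at least $Z'\ell/4$. Lemma 2.2 then gives the claim with $\gamma=(32k_0)^{-4}/16$. ∎

The constants in Lemmas 3.1–3.4 do not involve Test function 2.3. We may therefore fix $C_1$ in (2.4) so that, for every schedule satisfying Assumption A,

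$$\gamma\nu|\mathcal G|\ge4Kh,\qquad\text{where }K=10\log\kappa. \tag{3.2}$$

By (2.4) and (3.2), as $N\to\infty$,

$$\delta\nu Q/h\to0,\qquad\delta KQ/|\mathcal G|\to0. \tag{3.3}$$

The following lemma is the main step.

**Lemma 3.5.** *Let Assumption A hold. For Test function 2.3, let $\mathcal E$ be the event that $f_\zeta(x^\zeta(t))\ge\delta^2/4$ for some $t\in[0,h]$. Then $\mathbb P(\mathcal E\mid D)\ge1/5$ whenever $H(0)+1\le D\le H(0)+|\mathcal G|/4$.*

**Proof.** Fix such a $D$. We follow the motion as it passes from each coordinate to the next.

*Stages.* Let $\tau_i$ be the first time at which $w_i=20\delta$. Let $u_i$ be the speed of $w_i$ at that time, and put $\bar u_i=\max_{j\le i}u_j$. Up to time $\tau_i$ the coordinates $w_j$ with $j>i$ rest at $0$, and the path depends only on $(U_j,\lambda_j)$ for $j\le i$. By the choice of $D$,

$$0\le\tau_0\le|\mathcal G|/4+1+20\delta,\qquad1\le u_0\le2.$$

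Stage $i$ begins at $\tau_i$. Write $u=u_i$, $\lambda=\lambda_{i+1}$, $\ell=4\delta/u$ and

$$T=\tau_i+(X_{i+1}-X_i)/u.$$

Given the past, $T$ is independent of $\lambda$ and uniform on $[\tau_i,\tau_i+X_i/(\nu u)]$. Let $I_i$ be the intersection of this interval with $[0,h]$. For $T\in I_i$, we call the pair $(T,\lambda)$

- *deep* if $uq_T(t)\ge\delta$ for some $t$ with $T\le t\le\min\{\Theta,T+3\ell,h\}$;
- *regular* if it is not deep and $\Theta\le\min\{T+3\ell,\max I_i\}$.

Suppose that $f_\zeta$ stays below $\delta^2/4$. For $i\ge1$, stop $i$ then keeps $w_{i-1}<b_i+8\delta$, so spring $i$ is slack while $w_i\ge20\delta$. For $i=0$, the term $\varphi(-w_0)$ vanishes there. So $w_i$ moves freely until time $T$, and then

$$w_i-b_{i+1}=\frac u2\big(t-T+q_T(t)\big),\qquad w_{i+1}=\frac u2\big(t-T-q_T(t)\big). \tag{3.4}$$

For $t\le\min\{\Theta,T+3\ell\}$ and $uq_T\le\delta$, these quantities lie in $[0,7\delta)$. Hence only spring $i+1$ acts on the two coordinates, which justifies (3.4). The compression of that spring is $uq_T$, so a deep pair implies $\mathcal E$.

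After a regular pair, $w_{i+1}$ leaves at time $\Theta$ with speed

$$u^+=\frac{1+e}2\,u=\frac\lambda2\int_{(T,\Theta)}uq_T\,dm\le\delta.$$

Until $\tau_{i+1}$ it can only be pushed forward, by a force smaller than $\delta$. Since $m(W)<1$, we get $u^+\le u_{i+1}\le\delta$ if $\tau_{i+1}\le h$.

We stop the process in stage $i$ in the first of the following cases that applies:

1. *Escape:* $T>h$.
2. *Failure:* the pair is not regular.
3. *Stall:* $u^+<\bar u_i/K$.
4. *Break:* $f_\zeta$ reaches $\delta^2/4$ by time $\min\{\tau_{i+1},h\}$.
5. *Escape:* $\tau_{i+1}>h$.
6. *Exhaustion:* $i+1=Q$.

Otherwise stage $i+1$ begins. In every stage that begins,

$$1\le\bar u_i\le\delta,\qquad\bar u_i/u_i\le K,\qquad h\le X_i\le2\bar u_ih. \tag{3.5}$$

The last bound holds because $X_i-h$ is a distance covered in disjoint parts of $[0,h]$ at speeds at most $\bar u_i$.

*Exhaustion and failure.* Exhaustion likewise implies $X_Q\le2\delta h<\kappa^2$. Then $\sum U_i\le4\nu\log\kappa\le Q/5$, which has probability $o(1)$.

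Fix the past and $\lambda$, and let $I^-\subset I_i$ be the set of times $T$ that are not regular. Such a time either is deep, or lies within $3\ell$ of $\max I_i$, or has $T+\ell\in I_i$ deep, by Lemma 2.1(ii). So $|I^-|$ is at most $3\ell$ plus twice the measure of the deep times. The density of $T$ is $\nu u/X_i$. Summing over the stages and using (3.3), we obtain

$$\mathbb P(\text{failure})\le12\delta\nu Q/h+2\,\mathbb P(\text{deep})=o(1)+2\,\mathbb P(\text{deep}), \tag{3.6}$$

where "deep" is the event that the process ends with a deep pair.

*Stall and escape.* Let $I^+=I_i\setminus I^-$. Since $\Theta$ maps $I^+$ into $I_i$, Lemma 2.1(i) gives

$$\int_{I^+}(e^{-2}-1)\,dT\le|I^-|.$$

We combine this with

$$\frac2{1+e}-1=\frac{e^{-2}-1}4-\frac{(e-1)^2(3e+1)}{4e^2(1+e)}\le\frac{e^{-2}-1}4-\frac{(1-1/e)^2}4.$$

By Lemma 3.4 and $\gamma\le1/4$, it follows that

$$\int_{I^+}\Big(\frac u{u^+}-1\Big)dT\le|I^-|-\gamma\,\big|\{T\in I_i:(T,\lambda)\in\mathcal G\}\big|. \tag{3.7}$$

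Define $\Psi_i=\bar u_i/u_i-\log\bar u_i$. If the process stops in stage $i$ after a regular pair, define the final value $\Psi_{i+1}$ with $u^+$ in place of $u_{i+1}$. If it stops otherwise, put $\Psi_{i+1}=\Psi_i$. For any $u'\ge u^+$, the inequality $1+\log s\le s$ gives

$$\frac{\max\{\bar u_i,u'\}}{u'}-\log\max\{\bar u_i,u'\}\le\frac{\bar u_i}{u'}-\log\bar u_i\le\frac{\bar u_i}{u^+}-\log\bar u_i.$$

So $\Psi_{i+1}-\Psi_i\le(\bar u_i/u)(u/u^+-1)$ after a regular pair. Multiply (3.7) by $\nu\bar u_i/X_i$, integrate over $\lambda$, and use (3.5). This yields

$$\mathbb E[\Psi_{i+1}-\Psi_i\mid\text{past}]\le K\,\mathbb P(\text{failure in stage }i\mid\text{past})-\frac{\gamma\nu}{2h}\big|\mathcal G\cap(I_i\times[1,2])\big|. \tag{3.8}$$

Suppose that the process escapes. In each stage with a regular pair, the time from $T$ to $\min\{\tau_{i+1},h\}$ is at most $12\delta/u+20\delta/u^+\le32\delta K$. So the intervals $I_i$ cover $[0,h]$ except for a set of measure at most $\tau_0+32\delta KQ$. By (3.3), this is at most $|\mathcal G|/2$. By (3.2), the last terms of (3.8) then add up to at least $K$.

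Finally, $\Psi_0\le1$. The final value of $\Psi$ is at least $-\log\delta$, and it is at least $K-\log\delta$ after a stall. Summing (3.8), we get

$$K\,\mathbb P(\text{stall})+K\,\mathbb P(\text{escape})\le1+\log\delta+K\,\mathbb P(\text{failure}).$$

Here $1+\log\delta\le K/10$. The stopping cases have total probability $1$, so (3.6) gives

$$0.9-o(1)\le2\,\mathbb P(\text{failure})+\mathbb P(\text{break})\le o(1)+4\,\mathbb P(\text{deep})+\mathbb P(\text{break}).$$

The events "deep" and "break" are disjoint subsets of $\mathcal E$. This proves the lemma. ∎

**Proposition 3.6.** *If $\varepsilon$ is sufficiently small and $N$ is sufficiently large, then no positive schedule of length $N$ satisfies Assumption A.*

**Proof.** Otherwise Lemmas 3.4 and 3.5 give $\mathbb P(\mathcal E)\gtrsim h/\kappa=1/r$. By convexity, the maximum of $f_\zeta(x^\zeta(t))$ on $[0,h]$ is attained at an atom or an endpoint. There are at most $\sqrt h+2$ such times. So (2.5) and Assumption A(iii) give

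$$\delta^2\lesssim\kappa r\sqrt h=\kappa^{3/2}r^{1/2}.$$

On the other hand, $\delta\gtrsim\kappa/r^9$ by (2.4). Hence $\kappa\lesssim r^{37}$. Since $37(2/p_0-1)<1$, this contradicts (2.3) when $\varepsilon$ is small. ∎

## 4 Convergence rates

In this section the parameters only need to satisfy (1.4). For a fixed function, the iterates depend continuously on the schedule. Hence finitely many strict inequalities for the values $f(x_k)$ remain true for a nearby positive schedule. By convexity, the values of $f$ on a segment of the path are bounded by its values at the two ends.

**Theorem 4.1.** *Let $p>37/19$ and $L,R>0$. There is $\varepsilon>0$ such that the following holds for all sufficiently large $N$. There are a dimension $n$, a convex piecewise quadratic function $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient, and a point $x_0$ within distance $R$ of a minimizer, such that*

$$\Delta=f(x_0)-f^*\ge LR^2/N^p.$$

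*Moreover, every sequence generated by (1.2) and (1.4) that satisfies $f(x_k)-f^*\le N^\varepsilon\Delta$ for all $k\le N$ also satisfies*

$$f(x_k)-f^*\ge\frac\Delta2\ge\frac{LR^2}{2N^p}\qquad\text{for all }k\le N. \tag{4.1}$$

*In particular, (4.1) holds for every such sequence with $f(x_k)\le f(x_0)$ for all $k\le N$.*

**Proof.** Choose $37/19<p_0<\min\{p,2\}$, and take $\varepsilon$ from Proposition 3.6. Add to $F$ the term $\varphi(8\kappa-w)$ in a new variable that starts at $0$, and call the sum $f$. Then $f^*=0$ and $7\kappa\le\Delta\le12\kappa$. The gradient is $6$-Lipschitz, and the initial distance to a minimizer is at most $9\kappa$.

Suppose that a sequence satisfies the hypothesis and that $f(x_j)<\Delta/2$ for some $j\le N$. Since $12N^\varepsilon\kappa<\kappa^{1+\varepsilon}$, a nearby positive schedule has $f(x_j)<6\kappa$ and $f(x(t))<\kappa^{1+\varepsilon}$ along its whole path. The first inequality forces $w(t_j)>\kappa$. Since $\varphi'\le1$, we have $w\le H$, so $H(t_j)>\kappa$. Thus Assumption A holds, contrary to Proposition 3.6.

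Rescaling the variables and the function preserves (1.2) and (1.4). It gives the prescribed $L$ and $R$, with $\Delta/(LR^2)\ge7/(486\kappa)\ge N^{-p}$. ∎

The next theorem places no restriction on the intermediate function values.

**Theorem 4.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For all $C,L,R>0$ and all sufficiently large $N$, there are a convex function $f$ of finitely many variables with $L$-Lipschitz gradient and a point $x_0$ within distance $R$ of a minimizer, such that every sequence generated by (1.2) and (1.4) satisfies*

$$f(x_k)-f^*>\frac{CLR^2}{k^{2-\varepsilon_0}}\qquad\text{for some }1\le k\le N.$$

**Proof.** Take $p_0=1.95$, the corresponding $\varepsilon$, and $\varepsilon_0=\min\{\varepsilon/2,1/50\}$. Let $G=8N^2$. To the unscaled function in the preceding proof, add the block

$$\frac12\sum_{i=1}^G\frac iG\,z_i^2,\qquad\text{with initial values }z_i=\kappa/\sqrt i.$$

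The squared initial distance to a minimizer is now $O(\kappa^2\log\kappa)$. If the theorem fails for the rescaled function, then some positive schedule satisfies

$$f(x_k)<\kappa^{2+\varepsilon_0}/k^2,\qquad1\le k\le N. \tag{4.2}$$

In particular $f(x_N)<6\kappa$, so Assumption A(i) holds as before. Assumption A(ii) follows from (4.2) and $f(x_0)\le\kappa^2$.

At iteration $k$, the new block has the value $\frac{\kappa^2}{2G}\sum_iP_k(i/G)^2$. Here $P_k$ is a polynomial of degree at most $k$, with $P_k(0)=1$ and $P_k'(0)=-H(t_k)$. Let $A_k=\max_{[0,1]}|P_k|$. By (2.6), $|P_k|\ge A_k/2$ on an interval of length $1/(4k^2)$, which contains at least $G/(8k^2)$ of the points $i/G$. Hence (4.2) gives $A_k\le8\kappa^{\varepsilon_0/2}$, and (2.6) gives

$$H(t_k)\le16k^2\kappa^{\varepsilon_0/2}.$$

If $t\in[t_k,t_{k+1}]$ and $H(t)\ge\kappa/2$, then $(k+1)^2\ge\kappa^{1-\varepsilon_0/2}/32$. By (4.2), $f(x(t))\le\kappa^{1+2\varepsilon_0}\le\kappa^{1+\varepsilon}$. So Assumption A(iii) also holds, contrary to Proposition 3.6. ∎

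**Remark 4.1.** Both theorems remain true for functions with bounded level sets, as assumed in [23]. Before rescaling, add half the squared distance to the cube $\|x-x_0\|_\infty\le\kappa^3$. The gradient is then $7$-Lipschitz, so $\|g\|^2\le14f$. For $t\le t_*$, the paths in the two proofs satisfy $\|x(t)-x_0\|\le H(t)\sqrt{14\kappa^3}<\kappa^3$. Thus the added term does not act on them.

## 5 Applications

The theorems hold for all nonnegative parameter sequences at once. They therefore apply to randomized rules, to arbitrary restarts, and to rules that know $f$ completely.

**Corollary 5.1.** *Consider any method of the form (1.2) whose parameters satisfy (1.4). It has no dimension-free bound $f(x_k)-f^*\le CLR^2/k^2$ valid for all $k\ge1$ and all problems (1.1). If its iterates stay in the initial level set, then its worst-case error after $N$ iterations is at least $LR^2/(2N^{1.95})$ for all large $N$, even when $N$ is known in advance.*

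The level set condition holds for exact, Armijo and Wolfe line searches, and for the nonmonotone line search of [14]. Condition (1.4) holds for the following methods:

- the FR method, and the DY method with the Wolfe line search;
- the PRP+ and HS+ methods [12], and every other classical formula truncated at zero;
- the modified FR method [24] with the Wolfe line search;
- gradient descent with any nonnegative stepsizes, including those of Barzilai and Borwein [2].

The two-term HS+ method of Zhang [23, Algorithm 3.2] has $\beta_k\ge0$ and

$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}-\rho\,\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad\rho\in[0,1].$$

It is covered along every run with $\theta_k\ge0$. This is the case, for example, when $d_{k-1}$ is a descent direction and the line search gives $g_k^Td_{k-1}\ge0$. No other nonnegative formula for $\theta_k$ can make the method optimal.

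**Remark 5.1.** The form (1.3) has no such obstruction. Let $\pi_0=1$ and $\pi_{k+1}=\frac12(1+\sqrt{1+4\pi_k^2})$, and take

$$\alpha_k=\frac1L,\qquad\beta_k=\frac{\pi_k-1}{\pi_{k+1}}\ge0,\qquad d_k=-g_k+\beta_kd_{k-1}-\beta_ky_{k-1}.$$

Then the $x_k$ are the points at which Nesterov's method [21] evaluates gradients. Kim and Fessler [17] proved that they satisfy $f(x_k)-f^*\le2LR^2/(k+2)^2$. By Theorem 4.2, the term $y_{k-1}$ cannot be replaced by any choice of nonnegative parameters in (1.2).

## 6 Conclusions

Two-term conjugate gradient methods with nonnegative parameters miss the optimal dimension-free rate for smooth convex functions by a power of the iteration number, whatever formula and line search they use. The three-term form attains that rate. The two forms considered in [23] therefore differ in the worst-case rates that they allow under this sign condition.

Our proof does not cover negative parameters, and the functions that we construct are not strongly convex. These two extensions remain open, as does the best exponent in Theorem 4.1.

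## References

[1] J.M. Altschuler and P.A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization*. arXiv:2309.16530 (2023).

[2] J. Barzilai and J.M. Borwein, *Two-point step size gradient methods*. IMA J. Numer. Anal., **8** (1988), 141–148.

[3] O. Borůvka, *Linear Differential Transformations of the Second Order*. English Universities Press, London (1971).

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, New York (1995).

[5] Y.H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*. SIAM J. Optim., **10** (1999), 177–182.

[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*. arXiv:2301.01530 (2023).

[7] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge (1998).

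[8] E. Fermi, *On the origin of the cosmic radiation*. Phys. Rev., **75** (1949), 1169–1174.

[9] R. Fletcher and C. Reeves, *Function minimization by conjugate gradients*. Comput. J., **7** (1964), 149–154.

[10] G. França, J. Sulam, D.P. Robinson and R. Vidal, *Conformal symplectic and relativistic optimization*. J. Stat. Mech. (2020), 124008.

[11] F.R. Gantmacher and M.G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, Providence (2002).

[12] J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*. SIAM J. Optim., **2** (1992), 21–42.

[13] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*. arXiv:2307.11291 (2023).

[14] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*. SIAM J. Numer. Anal., **23** (1986), 707–716.

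[15] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*. J. Research Nat. Bur. Standards, **49** (1952), 409–436.

[16] S. Karimi and S. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*. arXiv:2111.11613 (2021).

[17] D. Kim and J.A. Fessler, *Optimized first-order methods for smooth convex minimization*. Math. Program., **159** (2016), 81–107.

[18] I. Kuruzov, I. Dorofeev and A. Gasnikov, *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*. arXiv:2611.00727 (2026).

[19] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*. Preprint (2026).

[20] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983).

[21] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*. Soviet Math. Dokl., **27** (1983), 372–376.

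[22] V.N. Vapnik and A.Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*. Theory Probab. Appl., **16** (1971), 264–280.

[23] L. Zhang, *New versions of the Hestenes-Stiefel nonlinear conjugate gradient method based on the secant condition for optimization*. Comput. Appl. Math., **28** (2009), 111–133.

[24] L. Zhang, W. Zhou and D. Li, *Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search*. Numer. Math., **104** (2006), 561–572.
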